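# Global Regularization Paths for Continuous DAG Learning: Polynomial Length on Noisy Data under Bounded Total Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\ell_1$-penalized least-squares program behind NOTEARS and DAGMA has factorially many stationary branches, and its global minimizer can jump between them as the penalty varies. We bound the number of graphs that this global path visits. We assume that the sample covariance has a log-Lipschitz density on well-conditioned matrices, and take expectations over the event that it is well conditioned. This covers unstandardized Gaussian data with $n\ge4d$ samples of $d$ variables, with no sparsity or identifiability condition. Let $K$ bound $d$, the conditioning and the Lipschitz constant. We prove that the expected number of signed DAGs on the global path with total effects $\|(I-W)^{-1}\|_2\le K$ is $K^{O(1)}$. This restriction is automatic for small penalties and under strong diagonal dominance. Without it, the expected number is at most $K^{\exp(O(\sqrt{\log d}))}$. Consequently, for $K$ polynomial in $d$, the exact global path can be computed in $2^{d+d^{o(1)}}$ expected real-arithmetic operations, nearly the cost of dynamic programming at a single penalty. The main tool is an isolation theorem for DAG scores that uses only the noise already in the data.

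## 1 Introduction

**Continuous DAG Learning.** NOTEARS [Zheng et al., 2018] and DAGMA [Bello et al., 2022] estimate a directed acyclic graph (DAG) by minimizing a penalized least-squares score over the zeros of a smooth acyclicity function. The selected graph depends on the penalty $\lambda$. Li, Wang and Gan [2026] propose to follow stationary points exactly as $\lambda$ varies. They show that the branches are piecewise affine, and bound the total number of transition points by a quantity of order $d!\,3^d$. That bound is too large to show that a path is a compact object. Moreover, a tracked branch need not contain the minimizer.

**The Global Path.** Statistical guarantees for such scores typically concern global minimizers [Loh and Bühlmann, 2014, Aragam et al., 2015]. We therefore study the path of global minimizers and ask whether it is short.

In the worst case, a single Lasso regression on $p$ predictors already has $(3^p+1)/2$ pieces [Mairal and Yu, 2012]. Noise makes the Lasso path polynomial [Li and Singer, 2018]. It cannot do the same for the collection of stationary DAG branches: for small $\lambda$, each of the $d!$ orders almost surely gives its own stationary complete DAG. A short global path must come from the competition between orders.

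**Technical Challenges.** Classical isolation lemmas use an independent random coefficient for each decision variable. Here both orientations of an edge share one covariance entry, which also enters the regression of every common child. Reversing an isolated edge of weight $w$ changes the dependence of the score on the data only at order $w^2$. The order is chosen after seeing the data, so the optimizer might select a graph with many tiny, reversible edges. A union bound over orders is too expensive to exclude this.

**Our Contributions.** Our results hold under Assumption 2.1, in expectation over well-conditioned samples, with $K$ as above.

1. Among graphs with total effects at most $K$, the expected number of branches within $\varepsilon$ of optimal is at most $1+K^{O(1)}\varepsilon^{1/20}$, once $\varepsilon$ is below an inverse polynomial (Theorem 3.1).
2. The global path contains $K^{O(1)}$ such graphs, and a $q$-parameter family of penalties contains $K^{O(q)}$ (Theorem 3.2).
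3. With no restriction on total effects, the global path contains at most $K^{\exp(O(\sqrt{\log d}))}$ graphs (Theorem 4.1). It can be computed exactly in $2^d$ times a bound of the same form (Theorem 5.1).

We do not obtain a polynomial bound for arbitrary total effects.

### 1.1 Related Work

**Solution paths in DAG learning.** The bound of Li, Wang and Gan [2026] holds almost surely and covers all stationary branches. Ours concern globally optimal branches and hold in expectation. Wei et al. [2020] characterize stationarity through reachability. Deng et al. [2023] prove global convergence of a homotopy for two variables. For one value of $\lambda$, exact minimizers can be found by dynamic programming or A* search over subsets [Silander and Myllymäki, 2006, Xiang and Kim, 2013].

**Smoothed analysis.** Li and Singer [2018] prove a high-probability polynomial bound for the Lasso path, and Sharma [2026] proves one in expectation. Both treat a convex problem. From Li and Singer we borrow two ideas: cutting the penalty range into short windows, and deleting nearly degenerate coordinates to expose their randomness. Theorem 3.1 is modeled on the isolation lemmas of Mulmuley et al. [1987] and Beier and Vöcking [2006]. Shifting optimality regions to bound their boundaries also appears in Dadush and Hähnle [2016].

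**Identifiability.** Lemma B.1 is a quantitative, weighted form of the determinant argument of Loh and Bühlmann [2014]. Reading a sink from the diagonal of a precision matrix, as in Appendix D, follows Ghoshal and Honorio [2018] and Chen et al. [2019]. We apply these ideas to competing estimates, so the data need not follow an identifiable model.

## 2 Preliminaries

**DAG Models.** Let $X\in\mathbb R^{n\times d}$ with $d\ge2$, and let $S=X^\top X/n$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A nonzero $W_{ij}$ is an edge $i\to j$. Let $\mathcal D$ be the set of acyclic matrices, and let $\mathcal D_\pi$ be the subspace compatible with an order $\pi$. For $W\in\mathcal D$, put

$$U=I-W,\qquad \Theta=UU^\top,\qquad T=U^{-1}=I+W+\dots+W^{d-1}.$$

The entry $T_{ij}$ is the *total effect* of $i$ on $j$. Primes and hats on $W$ carry over to $U,\Theta,T$.

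We allow edge-specific penalties $\lambda_{ij}\ge0$ and study

$$F(S)=\min_{W\in\mathcal D}f_S(W),\qquad f_S(W)=\tfrac12\langle S,\Theta\rangle+\sum_{i,j}\lambda_{ij}|W_{ij}|.\tag{1}$$

The first term equals $\|X-XW\|^2/(2n)$. For $\lambda_{ij}\equiv\lambda$, problem (1) is therefore the exactly constrained NOTEARS and DAGMA program. The negative gradient of the first term is $g_S(W)=SU$.

**Data Model.** Fix $\kappa\ge1$ and let $\mathcal C_a=\{S:(a\kappa)^{-1}I\preceq S\preceq a\kappa I\}$.

**Assumption 2.1.** The matrix $S$ has a density $p$ on the symmetric matrices. On $\mathcal C_3$, this density is positive and $\log p$ is $\Lambda$-Lipschitz.

Throughout, $K$ is any number with $K\ge\max\{d,2\kappa,\Lambda\}$, and $C$ denotes absolute constants. We write $\mathbb E_\kappa Z=\mathbb E[Z\,\mathbf 1\{S\in\mathcal C_1\}]$.

**Proposition 2.2 (Admissible Data).** *Let $n\ge d$. Suppose $X$ has a density whose logarithm is finite and $\Lambda_0$-Lipschitz on $\{\|X\|_2^2\le3n\kappa\}$. Then Assumption 2.1 holds with $\Lambda=2n\kappa\sqrt d+\Lambda_0\sqrt{n\kappa}$.*

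*In particular, let the rows be independent $N(0,\Sigma)$ with $\kappa_0^{-1}I\preceq\Sigma\preceq\kappa_0I$ and $n\ge4d$. With $\kappa=16\kappa_0$, one can take $K=(n\kappa_0)^C$, and $\mathbb P(S\in\mathcal C_1)\ge1-2e^{-n/32}$.*

The first part also covers Gaussian perturbations of arbitrary data, and linear structural equation models with Laplace or logistic noise.

**Regularization Path.** A *signed DAG* is an acyclic matrix $s\in\{0,\pm1\}^{d\times d}$. Its *branch* $W^s(S)$ is supported on the edges of $s$ and satisfies $g_S(W^s)_{ij}=\lambda_{ij}s_{ij}$ on them. If $P$ is the parent set of $j$, then

$$W^s_{Pj}=S_{PP}^{-1}\bigl(S_{Pj}-(\lambda_{ij}s_{ij})_{i\in P}\bigr).\tag{2}$$

Every minimizer over $\mathcal D$ or $\mathcal D_\pi$ is the branch of its own sign pattern. Each of its columns does at least as well as the zero column. For $S\in\mathcal C_1$, the columns $u_j$ of $U$ thus satisfy $u_j^\top Su_j\le\kappa$, and Cauchy–Schwarz gives $|g_S(W)_{ij}|\le\kappa$. A penalty above $\kappa$ therefore forbids an edge, and we restrict attention to $\lambda_{ij}\in[0,K]$.

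**Definition 2.3 (Competitive and Tame Branches).** A signed DAG $s$ is *$\varepsilon$-competitive* at $S$ if $W=W^s(S)$ satisfies

$$f_S(W)\le F(S)+\varepsilon\qquad\text{and}\qquad s_{ij}W_{ij}\ge-\varepsilon\ \text{ for all }i,j.$$

A matrix $W\in\mathcal D$ is *tame* if $\|T\|_2\le K$.

Counting signed DAGs also counts transition points. Suppose $m$ sign patterns occur among the global minimizers as a scalar $\lambda$ runs through a compact interval. Each branch is affine in $\lambda$, and its value is quadratic on the interval where its signs are consistent. The optimal value is the lower envelope of these $m$ arcs.

An envelope of $m$ quadratic arcs has $O(m\log 2m)$ pieces and can be computed in $O(m\log^2 2m)$ operations [Sharir and Agarwal, 1995]. Since $m\le3^{d^2}$, there is a piecewise-affine path of global minimizers with $O(d^2m)$ transition points, counting both kinks and jumps.

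## 3 Global Path with Bounded Total Effects

We first fix the penalty and count nearly optimal branches (Theorem 3.1). We then let the penalty vary (Theorem 3.2), and give conditions under which tameness is automatic (Proposition 3.3).

**Theorem 3.1 (Isolation).** *Under Assumption 2.1, fix penalties in $[0,K]$ and let $0<\varepsilon\le K^{-C}$. Then*

$$\mathbb E_\kappa\,\#\{s:\ s\text{ is }\varepsilon\text{-competitive and }W^s(S)\text{ is tame}\}\le1+K^C\varepsilon^{1/20}.$$

Suppose that, with probability at least $1-\beta$, $S\in\mathcal C_1$ and some global minimizer is tame. The theorem then says that its sign pattern has no tame $\varepsilon$-competitive rival, with probability at least $1-2\beta-K^C\varepsilon^{1/20}$.

The proof slightly moves the set of covariances on which each branch is competitive, and shows that the moved sets barely overlap. It uses three directions of motion.

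- The direction $T^\top DT$, where the diagonal matrix $D$ increases along a topological order, raises residual variances. It penalizes every competitor quadratically, including edge reversals.
- The direction $T^\top HT$, with $H$ supported on pairs joined by no directed path, changes the gradient on those pairs. Competitors in which the pairs remain unjoined feel it only to second order. This keeps the optimizer from steering such pairs to their entry thresholds.
- The direction $s+s^\top$ separates branches that share an order.

**Theorem 3.2 (Polynomial Path Length).** *Under Assumption 2.1, let $\mathcal P\subset[0,K]^{d\times d}$ be a fixed compact set of penalty matrices lying in an affine subspace of dimension $q\ge1$. Let $N_{\rm tame}$ be the number of sign patterns of tame global minimizers of (1) as the penalty ranges over $\mathcal P$. Then*

$$\mathbb E_\kappa N_{\rm tame}\le K^{Cq}.$$

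The usual path has $q=1$. Take the Gaussian data of Proposition 2.2 and any $L\ge1$. With probability at least $1-\beta-2e^{-n/32}$, at most $(n\kappa_0L)^C/\beta$ signed DAGs appear on the global path with $\|T\|_2\le L$.

The matrix $T^\top T$ is the covariance implied by the fitted model under unit noise. Tameness thus excludes only fits whose implied variance in some direction exceeds $K^2$. In two regimes it holds for every order.

**Proposition 3.3 (Automatic Tameness).** *Let $S\in\mathcal C_1$ and $\lambda_{ij}\equiv\lambda$, and let $W$ minimize $f_S$ over some $\mathcal D_\pi$.*

1. *If $\lambda\le1/(2\kappa^2d)$, then $\|T\|_2\le2\kappa$.*
2. *If $\sum_{l\ne i}|S_{il}|\le\frac12\min_jS_{jj}$ for all $i$, then $\|T\|_2\le d^{3/2}$ for every $\lambda\ge0$.*

The first range contains the customary choice $\lambda\asymp\sqrt{\log d/n}$ once $n$ exceeds a multiple of $\kappa^4d^2\log d$. It also contains all $d!$ stationary complete DAGs. The reduction from factorial to polynomial therefore comes from global optimality, and not from tameness alone.

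## 4 Global Path with Arbitrary Total Effects

When $T$ is exponentially large, the first two directions above are too long to use. A different argument still applies. If many competitive branches have nearly the same $\Theta$, then one of them has many entries close to a transition. That is unlikely unless many more branches were competitive at a coarser tolerance. Iterating this comparison gives the following result.

**Theorem 4.1 (Unrestricted Path Length).** *Under Assumption 2.1, let $\omega=\exp(C\sqrt{\log d})$. For fixed penalties in $[0,K]$,*

$$\mathbb E_\kappa\,\#\{s:\ s\text{ is }K^{-\omega}\text{-competitive}\}\le19.$$

*For $\mathcal P$ as in Theorem 3.2, the number $N$ of sign patterns of all global minimizers satisfies $\mathbb E_\kappa N\le K^{q\omega}$.*

For $q=1$ and $K$ polynomial in $d$, the bound is $\exp(d^{o(1)})$. It grows more slowly than $\exp(d^c)$ for every $c>0$.

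## 5 Algorithmic Overview

**Tracking scheme.** For $A\subseteq\{1,\dots,d\}$, let $F_A(\lambda)$ be the optimal value on the variables in $A$. Let $\ell_{j,P}(\lambda)$ be the optimal Lasso value for regressing $j$ on $P$. Every DAG has a sink, so

$$F_A(\lambda)=\min_{j\in A}\{F_{A\setminus j}(\lambda)+\ell_{j,A\setminus j}(\lambda)\},\qquad F_\varnothing=0.\tag{3}$$

We run this classical recursion on whole functions of $\lambda\in[0,\bar\lambda]$. For each nonempty $A$, in order of size:

1. For each $j\in A$, compute the envelope $F_{A\setminus j}$ from its stored branches, and compute the Lasso path of $j$ on $A\setminus j$ by homotopy [Efron et al., 2004].
2. Overlay the two sets of breakpoints. Each resulting interval gives a candidate signed DAG on $A$.
3. Compute the lower envelope of all candidates, and store the distinct sign patterns that attain it on an interval.

**Theorem 5.1 (Exact Path Computation).** *Under Assumption 2.1, fix $0<\bar\lambda\le2\kappa$. Almost surely on $\{S\in\mathcal C_1\}$, the scheme returns an exact path of global minimizers on $[0,\bar\lambda]$. Given $S$, its number $R$ of arithmetic operations, comparisons and square roots satisfies*

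$$\mathbb E_\kappa R\le2^dK^{\exp(C\sqrt{\log d})}.$$

*If $\bar\lambda\le1/(2\kappa^2d)$, then $\mathbb E_\kappa R\le2^dK^C$.*

Taking $\bar\lambda=2\kappa$ gives the entire path.

## 6 Discussion

On noisy, well-conditioned data, the globally optimal estimators form a small part of the factorially large stationary set. When their total effects are polynomially bounded, the exact path has a description of polynomial size, although it may jump between topological orders.

**Limitations & Future Directions.** We do not know whether tameness can be removed from Theorem 3.2, and we have not optimized the exponents. Assumption 2.1 excludes $n<d$. It also excludes exactly standardized data, where the diagonal of $S$ is fixed and the two orientations of an isolated edge tie. The results do not cover the soft acyclicity penalty of GOLEM, and the algorithm remains exponential in $d$.

## A Conventions and Basic Facts

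We write $a\lesssim b$ if $a\le K^Cb$, and $O^*(b)$ for a quantity of norm at most $K^Cb$. The parameter $\tau>0$ satisfies $\tau\le K^{-C_0}$, where the absolute constant $C_0$ is fixed last. Implied constants never depend on $\tau$ or $C_0$. In particular, $O^*(\tau^b)$ has norm below $\tau^a/2$ for each pair of exponents $b>a$ used below.

We use two facts repeatedly.

**(F1)** By (2), $W^s$ and its first derivatives in $(S,\lambda)$ are $O^*(1)$ on the convex set $\mathcal C_3\times[0,K]^{d\times d}$. Hence $W^s$, its matrices $\Theta$ and $g_S$, and its value $f_S(W^s)$ are $O^*(1)$-Lipschitz there. So are $F=\min_sf_S(W^s)$ and the optimal value over each $\mathcal D_\pi$.

**(F2)** We have $T-T'=T(W-W')T'$. If $\|T\|_2\le L$ and $\|W-W'\|\le1/(2L)$, then $\|T'\|_2\le2L$.

**Lemma A.1 (Transport).** *Let $A_\alpha\subseteq\mathcal C_2$ be finitely many measurable sets. Let $\Phi_\alpha$ be smooth near $A_\alpha$, with $\Phi_\alpha(S)=S+O^*(\tau)$ and derivative $\mathrm{Id}+O^*(\tau)$ on $A_\alpha$. Let $\nu(Y)$ count the pairs $(\alpha,S)$ with $S\in A_\alpha$ and $\Phi_\alpha(S)=Y$. Then*

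$$\sum_\alpha\mathbb P(A_\alpha)\le(1+O^*(\tau))\int\nu(Y)p(Y)\,dY.$$

*Proof.* The images lie in $\mathcal C_3$. So $p(\Phi_\alpha(S))/p(S)$ and the Jacobian determinant are both $1+O^*(\tau)$. By the area formula, the integral equals the sum over $\alpha$ of the integrals over $A_\alpha$ of $p\circ\Phi_\alpha$ times this determinant. ∎

**Proof of Proposition 2.2.** Let $\varphi$ be the density of $X$. The Jacobian formula for Gram matrices [Muirhead, 1982, Theorem 2.1.14] gives

$$p(S)\propto(\det S)^{(n-d-1)/2}\,\mathbb E_Q\,\varphi(\sqrt n\,QS^{1/2}),$$

where $Q$ is a uniform $n\times d$ matrix with orthonormal columns. On $\mathcal C_3$, the map $\log\det S$ is $3\kappa\sqrt d$-Lipschitz and $S^{1/2}$ is $\sqrt{3\kappa}/2$-Lipschitz. This gives the stated $\Lambda$.

For Gaussian rows, $\Lambda_0=\kappa_0\sqrt{3n\kappa d}$ suffices. The singular values of a standard Gaussian $n\times d$ matrix lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek, 2001]. Take $t=\sqrt n/4$. ∎

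## B Proof of Theorem 3.1

Set

$$\varepsilon=\tau^{20},\qquad\theta=\tau^9,\qquad\eta=\tau^7.$$

When two matrices $W,W'$ are compared, we write $\delta=\|W-W'\|$.

### B.1 Three deterministic lemmas

**Lemma B.1 (Growth).** *Let $W,W'\in\mathcal D$. Let $D$ be diagonal, with $D_{ii}$ the position of $i$ in a topological order of $W$. Then*

$$E:=\langle T^\top DT,\Theta'-\Theta\rangle\ge\min\Bigl\{\frac14,\frac{\delta^2}{25\|U\|_2^2}\Bigr\}.$$

*In particular, $\delta^2\lesssim E$ whenever $W,W'=O^*(1)$.*

*Proof.* Relabel so that the order is $1,\dots,d$. Put $M=TU'$ and $J_k=\{k,\dots,d\}$. As $T$ is upper triangular, $M_{J_kJ_k}=T_{J_kJ_k}U'_{J_kJ_k}$. Both factors have determinant one, the second because $W'$ is acyclic. Summing over the singular values $\sigma$ of this block,

$$e_k:=\|M_{J_kJ_k}\|^2-|J_k|=\sum(\sigma^2-1-2\log\sigma)\ge\sum(\sigma-1)^2.$$

Node $i$ lies in exactly $i$ of the sets $J_k$, so

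$$E=\operatorname{tr}(DMM^\top)-\operatorname{tr}D=\sum_k\bigl(e_k+\|M_{J_k,J_k^c}\|^2\bigr).$$

Thus $E\ge e_k$ for every $k$, and $E\ge\sum_{i>j}M_{ij}^2$.

Suppose $E\le1/4$. Then $\|M_{J_kJ_k}^{-1}\|_2\le2$ for every $k$. We have $M_{dd}=1$. For $k<d$ and $J=J_{k+1}$, the Schur complement formula gives $M_{kk}-1=M_{kJ}M_{JJ}^{-1}M_{Jk}$. With $r=\|M-I\|$, Cauchy–Schwarz yields $|\operatorname{tr}(M-I)|\le2r\sqrt E$. Therefore

$$r^2=e_1-2\operatorname{tr}(M-I)\le E+4r\sqrt E,$$

so $r\le5\sqrt E$. Finally, $W-W'=U(M-I)$. ∎

Call an edge *heavy* if its weight exceeds $\eta$ in absolute value. Call distinct nodes *unrelated* if no directed path of heavy edges joins them in either direction.

**Lemma B.2 (Unrelated Pairs).** *Let $W,W'\in\mathcal D$ be $O^*(1)$, with $\|T\|_2,\|T'\|_2\le2K$. If $x,y$ are unrelated in both, then $T_{xy},T_{yx}=O^*(\eta)$ and*

$$\bigl|(T(\Theta'-\Theta)T^\top)_{xy}\bigr|\lesssim\delta^2+\eta.$$

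*Proof.* By (F2), deleting all non-heavy edges changes $W,W',T,T'$ by $O^*(\eta)$. So it suffices to treat the case where no directed path joins $x$ and $y$ in either graph. Then $T_{xy}=T_{yx}=0$. Also $T_{xl}U_{ly}=T'_{xl}U'_{ly}=0$ for every $l$, since a nonzero product would give a path from $x$ to $y$.

Let $M=TU'$. A nonzero term $T_{xl}U'_{ly}$ of $M_{xy}$ has $U_{ly}=T'_{xl}=0$, so it equals $(T-T')_{xl}(U'-U)_{ly}$. Hence $|M_{xy}|\lesssim\delta^2$, and likewise $|M_{yx}|\lesssim\delta^2$. The entry to be bounded is

$$(MM^\top)_{xy}=M_{xy}+M_{yx}+\bigl((M-I)(M-I)^\top\bigr)_{xy}=O^*(\delta^2).\qquad∎$$

Call $s$ *$\pi$-competitive* if it is compatible with $\pi$ and satisfies Definition 2.3 with $F(S)$ replaced by $\min_{\mathcal D_\pi}f_S$. An $\varepsilon$-competitive $s$ is $\pi$-competitive for each of its topological orders.

**Lemma B.3 (Common Order).** *Let $s,s'$ be $\pi$-competitive at $S,S'\in\mathcal C_1$ respectively, with branches $W,W'$. Put $Z=s-s'$. If*

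$$S'-S=\theta(Z+Z^\top)+O^*(\tau\delta),$$

*then $s=s'$ and $S=S'$.*

*Proof.* If $s=s'$, then (F1) gives $\delta\lesssim\|S-S'\|\lesssim\tau\delta$. So $\delta=0$ and $S=S'$. Suppose now that $s\ne s'$.

The function $f_S$ is $\kappa^{-1}$-strongly convex on $\mathcal D_\pi$. Comparing $W$ with $(W+W')/2$ gives $f_S(W')-f_S(W)\ge\delta^2/(4\kappa)-2\varepsilon$. Adding the symmetric inequality,

$$\frac{\delta^2}{2\kappa}-4\varepsilon\le\tfrac12\langle S-S',\Theta'-\Theta\rangle\lesssim(\theta+\tau\delta)\delta.$$

Hence $\delta\lesssim\theta$.

Let $j$ be the first node of $\pi$ whose column in $Z$ is nonzero, and let $P$ be the set of nodes before $j$. Put

$$z=Z_{Pj},\qquad a=(W-W')_{Pj},\qquad b=\bigl(g_S(W)-g_{S'}(W')\bigr)_{Pj}.$$

By the choice of $j$, we have $(S'-S)_{PP}=O^*(\tau\theta)$ and $(S'-S)_{Pj}=\theta z+O^*(\tau\theta)$. Since $g_S(W)_{Pj}=S_{Pj}-S_{PP}W_{Pj}$,

$$b+S_{PP}a+\theta z=O^*(\tau\theta).\tag{4}$$

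In particular, $a,b=O^*(\theta)$.

For $i\in P$ we have $|g_S(W)_{ij}|\le\lambda_{ij}+\sqrt{2\kappa\varepsilon}$. Otherwise, changing $W_{ij}$ alone would lower $f_S$ by more than $\varepsilon$. The same holds for $W'$ at $S'$.

If $z_i=0$, then $a_i=0$ or $b_i=0$. If $z_i\ne0$, let $\xi$ be its sign. Then $s_{ij}\in\{0,\xi\}$ and $s'_{ij}\in\{0,-\xi\}$, and they are not both zero. It follows that

$$\xi a_i\ge-2\varepsilon,\qquad\xi b_i\ge-\sqrt{2\kappa\varepsilon}.$$

As $\sqrt\varepsilon=\tau\theta$, we obtain

$$-a^\top b\lesssim\tau\theta^2,\qquad-a^\top z\lesssim\varepsilon,\qquad-z^\top b\lesssim\tau\theta.$$

Taking the inner product of (4) with $a$ gives $\|a\|^2\lesssim\tau\theta^2$. Taking it with $z$ then gives $\theta\le\theta\|z\|^2\lesssim\sqrt\tau\,\theta$, a contradiction. ∎

### B.2 Fragile pairs are rare

For each signed DAG $s$, choose a topological order $\pi_s$ by a rule that depends only on the reachability relation of $s$. Let $D_s$ be its diagonal matrix of positions.

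For $S\in\mathcal C_2$, let $\hat W(S)$ be the global minimizer whose sign pattern comes first in a fixed enumeration. Let $\mathcal R=\{S\in\mathcal C_2:\|\hat T\|_2\le2K\}$. For $S\in\mathcal R$, call a pair of nodes *fragile* if it is unrelated in $\hat W(S)$ and, for some orientation $(x,y)$ and sign $\xi$,

$$|g_S(\hat W)_{xy}-\xi\lambda_{xy}|\le\eta.\tag{5}$$

Let $\phi(S)$ be the number of fragile pairs. All events here are semialgebraic, hence measurable.

**Lemma B.4.** $\mathbb E[3^{\phi(S)}\mathbf 1\{S\in\mathcal R\}]\le1+O^*(\tau)$.

*Proof.* Fix $k\ge1$ distinct unordered pairs, each with an orientation and a sign. Let $B\subseteq\mathcal R$ be the event that all of them are fragile with these choices. We show that $\mathbb P(B)\le2\tau^k$.

Let $H$ range over the symmetric matrices supported on the $k$ pairs with entries in $\{0,\dots,\lceil1/\tau\rceil-1\}$. On the part of $B$ where $\hat W$ has sign pattern $s$, define

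$$\Psi_{s,H}(S)=S+T^\top(\tau D_s+\tau^3H)T,$$

with $T$ computed from $W^s(S)$. These maps meet the hypotheses of Lemma A.1. There are at least $\tau^{-k}$ choices of $H$, so it suffices to prove $\nu\le1$.

Suppose $\Psi_{s,H}(S)=\Psi_{s',H'}(S')$, and let $W,W'$ be the two minimizers. Adding their optimality inequalities gives $\langle S'-S,\Theta'-\Theta\rangle\le0$. Substitute for $S'-S$, and apply Lemma B.1 to $(W,W')$ and to $(W',W)$:

$$\tau\delta^2\lesssim\tau^3\bigl|\langle T^\top HT-T'^\top H'T',\Theta'-\Theta\rangle\bigr|.\tag{6}$$

By Lemma B.2, also applied in both directions, the right side is $\lesssim\tau^2(\delta^2+\eta)$. Thus $\delta^2\lesssim\tau\eta$, that is, $\delta\lesssim\tau^4$. Using $TU=I$ and (F2),

$$g_{S'}(W')-g_S(W)=T^\top\bigl(\tau(D_s-D_{s'})+\tau^3(H-H')\bigr)+O^*(\tau^4).\tag{7}$$

Suppose $H\ne H'$. Among the pairs where they differ, choose one with the smallest sum of positions in $\pi_s$. Let $(x,y)$ be its fixed orientation. If $i\ne x$ and $T_{ix}\ne0$, then $i$ precedes $x$, so $(H-H')_{iy}=0$. Therefore $(T^\top(H-H'))_{xy}=(H-H')_{xy}$, a nonzero integer.

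The diagonal term in (7) contributes $O^*(\tau\eta)$ at $(x,y)$, because $T_{yx}=O^*(\eta)$. So the $(x,y)$ entry of the right side has magnitude at least $\tau^3/2$. By (5), that of the left side is at most $2\eta$. This is a contradiction.

Hence $H=H'$. By (F2), the right side of (6) is now $\lesssim\tau^2\delta^2$, which forces $\delta=0$. Then $s=s'$ and $S=S'$, so $\nu\le1$.

Finally, $3^\phi$ is the sum of $2^{|G|}$ over all sets $G$ of fragile pairs. Each pair has four choices of orientation and sign. The expectation is therefore at most $1+2\sum_{k\ge1}(8d^2\tau)^k=1+O^*(\tau)$. ∎

### B.3 Completion of the proof

Let $A_s$ be the set of $S\in\mathcal C_1$ at which $s$ is $\varepsilon$-competitive and $W=W^s(S)$ is tame. Define

$$\Phi_s(S)=S+\tau T^\top D_sT+\theta(s+s^\top).$$

By Lemmas A.1 and B.4, it suffices to prove

$$\nu(Y)\le3^{\phi(Y)}\mathbf 1\{Y\in\mathcal R\}.\tag{8}$$

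*Step 1: each preimage has its branch close to $\hat W(Y)$.* Let $Y=\Phi_s(S)$ with $S\in A_s$. Then $Y\in\mathcal C_2$. Put $\hat W=\hat W(Y)$ and $\delta=\|W-\hat W\|$. We have

$$0\ge f_Y(\hat W)-f_Y(W)\ge-\varepsilon+\tfrac12\langle Y-S,\hat\Theta-\Theta\rangle.$$

Lemma B.1 gives $\tau\delta^2\lesssim\varepsilon+\theta\delta$, so $\delta\lesssim\tau^8$. By (F2), $Y\in\mathcal R$.

*Step 2: at most $3^{\phi(Y)}$ reachability relations occur.* Since $\delta<\eta$, every heavy edge of $\hat W$ is an edge of $s$. Let $x\to y$ be any edge of $s$. Then $T_{yx}=0$, so

$$g_Y(\hat W)_{xy}=g_S(W)_{xy}+\tau T_{yx}(D_s)_{yy}+O^*(\theta+\delta)=s_{xy}\lambda_{xy}+O^*(\tau^8).$$

Thus (5) holds at $Y$. Either $\{x,y\}$ is fragile, or a heavy path of $\hat W$ joins the two nodes. Such a path runs from $x$ to $y$, because $s$ is acyclic.

The reachability relation of $s$ is therefore generated by the heavy edges of $\hat W$ together with the edges of $s$ on fragile pairs. The heavy edges depend only on $Y$, and each fragile pair has three possible states.

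*Step 3: each relation occurs at most once.* Let $(s,S)$ and $(s',S')$ be preimages of $Y$ with the same reachability relation. Then $\pi_s=\pi_{s'}$ and $D_s=D_{s'}$. With $Z=s-s'$, (F2) gives

$$S'-S=\theta(Z+Z^\top)+O^*(\tau\|W-W'\|).$$

By Lemma B.3, the two preimages coincide. This proves (8). Since $\tau=\varepsilon^{1/20}$, the theorem follows. ∎

## C Proofs of Theorem 3.2 and Proposition 3.3

**Proof of Theorem 3.2.** The set $\mathcal P$ has diameter at most $dK$. For $\zeta\le1$, it therefore has a $\zeta$-net of at most $(3dK/\zeta)^q$ of its own points.

Let $s$ be the sign pattern of a tame global minimizer at some penalty in $\mathcal P$. By (F1), $s$ is $O^*(\zeta)$-competitive at the nearest net point. Take $\zeta=K^{-C}$ with $C$ large. By (F2), the branch at that point has $\|T\|_2\le2K$. Theorem 3.1, with $2K$ in place of $K$, bounds the expected number of such $s$ by 2 at each net point. Summing over the net proves the claim. ∎

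**Proof of Proposition 3.3.** (1) Let $W^0$ be the unpenalized minimizer over $\mathcal D_\pi$. Its residuals are mutually orthogonal, so $(U^0)^\top SU^0$ is diagonal, with entries at least $\kappa^{-1}$. Thus $\kappa\|U^0v\|^2\ge\kappa^{-1}\|v\|^2$ for all $v$, and $\|T^0\|_2\le\kappa$.

If $P$ is the set of nodes before $j$, then $S_{PP}(W^0-W)_{Pj}=g_S(W)_{Pj}$. The entries on the right have magnitude at most $\lambda$. Hence $\|W-W^0\|\le\kappa\lambda d\le1/(2\kappa)$, and (F2) applies.

(2) Let $\mu=\min_jS_{jj}$. For $i\ne j$,

$$S_{ii}|W_{ij}|\le|S_{ij}|+\sum_{l\ne i}|S_{il}||W_{lj}|.$$

This is trivial if $W_{ij}=0$, and otherwise follows from $\operatorname{sign}(W_{ij})\,g_S(W)_{ij}=\lambda\ge0$. Summing over $i$ shows that $c=\sum_i|W_{ij}|$ satisfies $\mu c\le\mu/2+\mu c/2$, so $c\le1$. Each column of $T$ then has $\ell_1$ norm at most $d$, which gives $\|T\|_2\le d^{3/2}$. ∎

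## D Proof of Theorem 4.1

For $0<e\le1$, let $A_s(e)$ be the set of $S\in\mathcal C_{1+e}$ at which $s$ is $e$-competitive. Put $\mathcal M(e)=\sum_s\mathbb P(A_s(e))$. We prove that, for every $\tau\le K^{-C_0}$ and every integer $k\ge1$,

$$\mathcal M(\tau^{21})\le\tau^k\mathcal M(\tau)+2\cdot9^k.\tag{9}$$

In this appendix $\varepsilon=\tau^{21}$. Call an off-diagonal entry $(i,j)$ *marginal* for $(s,S)$ if $W=W^s(S)$ satisfies

$$|W_{ij}|\le\tau^4,\qquad\bigl||g_S(W)_{ij}|-\lambda_{ij}\bigr|\le\tau^4.$$

Split $A_s(\varepsilon)$ into $A_s^-$, where fewer than $2k$ entries are marginal, and the remainder $A_s^+$.

### D.1 Few marginal entries

Apply Lemma A.1 to the maps $\Phi_s(S)=S-\tau\Theta$ on $A_s^-$, with $\Theta$ computed from $W^s(S)$. By (F1), each $\Phi_s$ is injective. We show that $\nu\le9^k$, which gives $\sum_s\mathbb P(A_s^-)\le2\cdot9^k$.

Two preimages of one point satisfy $S-S'=\tau(\Theta-\Theta')$. Adding their near-optimality inequalities gives

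$$-2\varepsilon\le\tfrac12\langle S-S',\Theta'-\Theta\rangle=-\tfrac\tau2\|\Theta-\Theta'\|^2.$$

So both $\Theta-\Theta'$ and $S-S'$ are $O^*(\tau^{10})$.

Let $\mathcal L$ be any set of at least two preimages of one point. We claim that some entry is marginal for every member of $\mathcal L$, while its value in $s$ is not constant on $\mathcal L$.

Let $J$ be the nonempty set of columns in which the members' sign patterns do not all agree. By (2), the columns $u_l$ with $l\notin J$ agree across $\mathcal L$ up to $O^*(\tau^{10})$. Hence so do the matrices $\Xi=\sum_{l\in J}u_lu_l^\top$.

Choose one member, and a node $j\in J$ with no child in $J$ for that member. In general

$$\Xi_{jj}=1+\sum_{l\in J}W_{jl}^2,$$

and this equals 1 for the chosen member. So every member has $W_{jl}=O^*(\tau^5)$ for all $l\in J$. Column $j$ of $\Xi$ is then $u_j-\sum_{l\in J}W_{jl}u_l=u_j+O^*(\tau^5)$. It follows that $u_j$ and $Su_j$ agree across $\mathcal L$ up to $O^*(\tau^5)$.

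Choose $i$ such that $s_{ij}$ is not constant on $\mathcal L$. Some member has $s_{ij}\ne0$, and hence $|g_S(W)_{ij}|=\lambda_{ij}$. All members therefore satisfy this equality up to $O^*(\tau^5)$. For each member there is another with a different value of $s_{ij}$, so the sign condition of Definition 2.3 gives $W_{ij}=O^*(\tau^5)$. This proves the claim.

Now start from all preimages of a point. Apply the claim, keep the members with the most frequent value of $s_{ij}$, and repeat until one member remains. Each round keeps at least a third of the members and uses a new entry. All the entries used are marginal for the last member, so there are fewer than $2k$ rounds. Thus $\nu\le9^k$.

### D.2 Many marginal entries

Partition the symmetric matrices into cubes of side $\tau^2$ in the coordinates $(S_{ij})_{i\le j}$. Fix $s$ and a cube that meets $A_s(\varepsilon)$. By (F1), the cube lies in $A_s(\tau)$, and $p$ varies on it by a factor of at most 2. We show that $A_s^+$ has conditional probability at most $\tau^k$ in this cube. Summing over cubes and over $s$ then gives $\sum_s\mathbb P(A_s^+)\le\tau^k\mathcal M(\tau)$, which completes (9).

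Relabel so that $1,\dots,d$ is a topological order of $s$. Any $2k$ marginal entries include a set $Q$ of $k$ entries that all lie above the diagonal or all lie below it. Fix such a $Q$, and obtain $s^0$ from $s$ by setting the entries in $Q$ to zero.

Suppose the entries of $Q$ are marginal. The branches of $s$ and $s^0$ solve the same equations on the support of $s^0$, so they differ by $O^*(\tau^4)$. For $(i,j)\in Q$, let $P$ be the parent set of $j$ in $s^0$. Then

$$\bigl|S_{ij}-S_{iP}W^{s^0}_{Pj}\bigr|=\lambda_{ij}+O^*(\tau^4).$$

This confines $S_{ij}$ to two intervals of length $O^*(\tau^4)$. The intervals depend only on the coordinates indexed by $\{i,l\}$, $\{j,l\}$ and $\{l,l'\}$ with $l,l'\in P$.

Order pairs by their larger element, and then by their smaller element.

- If $Q$ lies below the diagonal, then $l,l'<j<i$, and all these pairs precede $\{i,j\}$.
- If $Q$ lies above the diagonal, then $\{i,l\}$ and $\{l,l'\}$ precede $\{i,j\}$. The pair $\{j,l\}$ is an edge of $s^0$, so it does not belong to $Q$.

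In both cases, the intervals for a coordinate of $Q$ depend only on earlier coordinates of $Q$ and on coordinates outside $Q$. Integrating in reverse order bounds the relative volume of the event by $(K^C\tau^2)^k$. There are at most $d^{2k}$ choices of $Q$. The conditional probability is thus at most $2(d^2K^C\tau^2)^k\le\tau^k$.

### D.3 Iteration

Let $\tau_0=K^{-C_0}\le3^{-6}$ and $\tau_{t+1}=\tau_t^{21}$. We have $\mathcal M(\tau_0)\le3^{m_0}$ with $m_0=d^2$. Given $\mathcal M(\tau_t)\le3^{m_t}$, apply (9) with $k_t=\lceil m_t/(6\cdot21^t)\rceil$:

$$\mathcal M(\tau_{t+1})\le1+2\cdot9^{k_t}\le3^{m_{t+1}},\qquad m_{t+1}:=3k_t.$$

If $k_t\ge2$, then $m_{t+1}\le m_t/21^t$. So if $k_0,\dots,k_t$ are all at least 2, then $6\le d^2\,21^{-t(t+1)/2}$. Hence $k_t=1$ for some $t=O(\sqrt{\log d})$. For this $t$,

$$\mathcal M(\tau_{t+1})\le19,\qquad\tau_{t+1}=K^{-C_021^{t+1}}.$$

This proves the first claim. The second follows from the net argument of Appendix C with $\zeta=K^{-C}\tau_{t+1}$, after enlarging the constant in $\omega$. ∎

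## E Proof of Theorem 5.1

Correctness follows from (3) by induction on $|A|$.

Consider the Lasso of $j$ on $P$, and condition on $S_{PP}$. Two simultaneous events at some $\lambda>0$ would put $(S_{Pj},\lambda)$ in one of finitely many subspaces of codimension two. This has probability zero. So the homotopy almost surely changes one variable at a time, at a cost of $O(d^3)$ per piece.

The envelope bounds of Section 2 now show that processing $A$ costs at most

$$d^C\sum_{j\in A}\bigl(m_{A\setminus j}+r_{j,A\setminus j}\bigr).$$

Here $m_B$ counts the globally optimal sign patterns on $B$ for $\lambda\in[0,\bar\lambda]$, and $r_{j,P}$ counts the pieces of the Lasso path.

The problem on $B$ is problem (1), up to an additive constant, with penalty $\lambda$ inside $B$ and penalty $2\kappa$ on all other edges. Theorem 4.1 therefore gives $\mathbb E_\kappa m_B\le K^\omega$. If $\bar\lambda\le1/(2\kappa^2d)$, then Proposition 3.3, applied to $S_{BB}$, shows that these minimizers are tame. Theorem 3.2 then gives $\mathbb E_\kappa m_B\le K^C$.

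To bound $r_{j,P}$, fix an order $\pi$ in which $P$ is the set of nodes before $j$. Apply Lemma A.1 to the translations $S\mapsto S+\theta(s+s^\top)$ on the subsets of $\mathcal C_1$ where $s$ is $\pi$-competitive. Lemma B.3 gives $\nu\le1$, so at any fixed penalty the expected number of such $s$ is at most 2. The net argument bounds the expected number of sign patterns on the path for $\pi$ by $K^C$. Each Lasso sign pattern occupies one interval, so $\mathbb E_\kappa r_{j,P}\le K^C$.

Summing over the $2^d$ subsets proves both bounds. ∎
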